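\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\dist}{dist}

\title{Curvature Accelerates Shallow Neural Networks:\\ Exact Approximation Rates, Metric Entropy, and $n$-widths on Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the variation space of shallow ReLU$^k$ networks when the inputs lie on a submanifold of $\R^d$ of dimension $m\geq 2$. Put $\alpha=(2k+1)/(2m)$. On a flat domain, networks with $n$ neurons and bounded $\ell^1$-norm approximate the unit ball of this space in $L^2$ at the rate $n^{-1/2-\alpha}$. We show that on a curved domain, for instance on any closed connected analytic submanifold, the optimal rate is strictly faster: it is exactly $n^{-1/2-\alpha}(\log n)^{-\alpha}$. The upper bound holds with $\ell^1$-norm arbitrarily close to one, and the lower bound holds for arbitrary weights. Curvature also makes the unit ball larger. Its entropy numbers and Gelfand widths have order $n^{-1/2-\alpha}\sqrt{\log n}$ on every domain which is not flat. Both effects come from one construction, which shrinks the $L^1$-norm of a Gaussian density of outer weights by a factor $\sqrt{\log n}$ while hardly changing the function that it represents.
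\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
A neuron on a domain in $\R^d$ is determined, up to scaling, by a half-space. The dimension $d$ thus has two meanings in the theory of shallow networks: it counts the input variables, and it counts the parameters of a neuron. The upper bounds of Siegel and Xu \cite{SX} use the second meaning, and their matching lower bounds use the first. On a curved submanifold the two numbers differ. For example, the caps on the sphere $S^m$ form a family with $m+1$ parameters. In this article we ask whether these surplus parameters are of any use for approximation, and we determine exactly how much they are worth.

Let $\mathcal M\subset\R^d$ be a smooth embedded submanifold of dimension $2\leq m\leq d$. Let $\Omega$ be a non-empty connected open subset of $\mathcal M$ with compact closure in $\mathcal M$; the case of a closed manifold $\Omega=\mathcal M$ is included. We equip $\Omega$ with surface measure, and write $\|\cdot\|$ and $B$ for the norm and unit ball of $L^2(\Omega)$. For an integer $k\geq0$, let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. \emph{When $k=0$ we assume throughout that $\mathcal M$ is real analytic.}

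Fix $c>\sup_{x\in\Omega}|x|$ and consider the dictionary
\begin{equation}
\mathbb P_k^d=\{g_\theta:\theta\in\Theta\}\subset L^2(\Omega),\qquad g_\theta(x)=\sigma_k(\omega\cdot x+b),\qquad \theta=(\omega,b)\in\Theta=S^{d-1}\times[-c,c].
\end{equation}
We denote the closed symmetric convex hull of a set $\mathbb D$ by $B_1(\mathbb D)$. Our object of study is $K=B_1(\mathbb P_k^d)$, whose gauge $\|\cdot\|_K$ is the variation norm. For $M<\infty$ let
\begin{equation}
\Sigma_{n,M}=\Big\{\sum_{i=1}^n a_ig_{\theta_i}:\ \theta_i\in\Theta,\ \sum_{i=1}^n|a_i|\leq M\Big\},
\end{equation}
and let $\Sigma_{n,\infty}$ consist of all sums $\sum_{i=1}^n a_i\sigma_k(w_i\cdot x+b_i)$, with no restriction on any weight. The approximation error is
\begin{equation}
E_{n,M}=\sup_{f\in K}\dist(f,\Sigma_{n,M}).
\end{equation}

We use three measures of the size of $K$ in $L^2(\Omega)$. The entropy number $\epsilon_n(K)$ is the infimum of the radii for which $2^n$ balls suffice to cover $K$. The Kolmogorov and Gelfand widths are
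\begin{equation}
d_n(K)=\inf_{\dim V\leq n}\ \sup_{f\in K}\dist(f,V),\qquad d^n(K)=\inf_{\dim V\leq n}\ \sup_{f\in K\cap V^\perp}\|f\|.
\end{equation}
Implied constants may depend on $\mathcal M,\Omega,k,c$ and $M$, but never on $n$, on a neuron, or on a scale $\delta$. Rates are stated for $n\geq 2$, and we set
\begin{equation}
\alpha=\frac{2k+1}{2m},\qquad r=\frac{m+2k+1}{2}.
\end{equation}

\begin{definition}
Let $\II$ be the second fundamental form of $\mathcal M$. The domain $\Omega$ is \emph{flat} if it lies in an $m$-dimensional affine subspace, or equivalently if $\II=0$ on $\Omega$. It is \emph{curved} if $\int_\Omega|\II|^{-\tau}<\infty$ for some $\tau>0$.
\end{definition}

A domain is curved if $\II$ has no zero on $\overline\Omega$, so spheres and cylinders both qualify. A non-zero analytic function has a locally integrable negative power, by the Weierstrass preparation theorem. Hence \emph{every domain in an analytic submanifold is either flat or curved}.

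\subsection{Prior Results}
Maurey's sampling argument \cite{Pisier,Barron} gives $E_{n,1}\lesssim n^{-1/2}$ on any domain. For $m=d$, the exponent was improved by Makovoz \cite{Makovoz} when $k=0$ and by Bach \cite{Bach} when $k=1$. Siegel and Xu \cite{SX} then proved, for $m=d$, all $k$, and a suitable $M$, that
\begin{equation}\label{SX}
E_{n,M}\lesssim n^{-\frac12-\alpha},\qquad \epsilon_n(K)\asymp n^{-\frac12-\alpha},\qquad d_n(K)\asymp n^{-\alpha}.
\end{equation}
Siegel \cite{Siegel} obtained the first bound in the uniform norm with $M=1$. Using the Sobolev embedding of Mao, Siegel and Xu \cite{MSX}, he also showed that $E_{n,\infty}\gtrsim(n\log n)^{-1/2-\alpha}$, and asked whether the logarithmic gap can be closed. The shape of the boundary of a full-dimensional domain is known to matter for weighted variation spaces \cite{DNPS,YS}, but it does not affect \eqref{SX}.

On a submanifold, these upper bounds give an exponent involving $d$ rather than $m$. For $k=0$ and algebraic $\mathcal M$, the rate $n^{-1/2-1/(2m)}$ can be extracted from Matou\v sek's discrepancy theorem \cite{Matousek}. Intrinsic exponents are also known for the approximation of H\"older functions by deep networks \cite{SH,CJLZ}. In these results a manifold performs at best as well as a flat domain of the same dimension. We know of no earlier result in which curvature improves the order of approximation.

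Our logarithms do have counterparts for random dictionaries. The hull of $n^2$ unit vectors in $\R^n$ has volume radius $O(\sqrt{(\log n)/n})$ \cite{CP,Gluskin}, and random vectors attain this bound. In sparse regression codes \cite{VJT}, $n$ terms from a random dictionary of polynomial size describe about $n\log n$ Gaussian coordinates. We show that neurons on a curved domain, which involve no randomness, behave in the same way.

\subsection{Main Results}
Our main result, proved in Theorems \ref{rate} and \ref{lower}, is that on every curved domain
\begin{equation}\label{main}
E_{n,M}\asymp n^{-\frac12-\frac{2k+1}{2m}}(\log n)^{-\frac{2k+1}{2m}},\qquad 1<M\leq\infty.
\end{equation}
Curvature is necessary here. If $\Omega$ contains a flat open piece, then $E_{n,M}\asymp n^{-1/2-\alpha}$ for $1<M<\infty$.

Theorems \ref{widths} and \ref{lower} also determine the size of $K$. The following table collects the results, each of which is sharp up to a constant factor.
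\begin{center}
\begin{tabular}{lccc}
\toprule
$\Omega$ & $E_{n,M}$, $1<M<\infty$ & $\epsilon_n(K)$ and $d^n(K)$ & $d_n(K)$\\
\midrule
flat & $n^{-1/2-\alpha}$ & $n^{-1/2-\alpha}$ & $n^{-\alpha}$\\
curved & $n^{-1/2-\alpha}(\log n)^{-\alpha}$ & $n^{-1/2-\alpha}\sqrt{\log n}$ & $n^{-\alpha}$\\
\bottomrule
\end{tabular}
\end{center}
The last two entries of the second row hold whenever $\Omega$ is not flat.

Thus bending a domain makes $K$ harder to encode and easier to approximate with $n$ neurons, and it has no effect on the order of linear approximation. The first two statements are compatible because $E_{n,M}\asymp\epsilon_n(K)$ in the flat case and $E_{n,M}\asymp\epsilon_{\lceil n\log n\rceil}(K)$ in the curved case. In other words, a neuron carries a bounded number of useful bits on a flat domain, and about $\log n$ bits on a curved one. In particular, the logarithm in the Carl-type inequality \cite[Theorem 10]{SX} cannot be deleted, even for ReLU networks on $S^2$.

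The rate \eqref{main} is out of reach of methods which keep and reweight some of the neurons of the target, with bounded $\ell^1$-norm. Indeed, the neurons which depend on only $m$ coordinates form a flat dictionary on a graph over these coordinates, and the flat lower bound applies to them. Our method starts from Maurey's sample and uses new neurons to cancel the sampling noise. The key is that on a curved domain about $n\log n$ frequencies of this noise together have small variation norm.

Section \ref{sec-smooth} splits each neuron into a smooth part and a remainder, and deduces upper bounds for the entropy and widths. Section \ref{sec-gauss} contains the Gaussian construction and the geometric estimate on which it rests. We prove the upper bound in \eqref{main} in Section \ref{sec-rate}. Section \ref{sec-lower} gives the lower bounds and two applications.

\section{Smoothing Neurons on a Submanifold}\label{sec-smooth}
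The results of this section require no assumption on the curvature. Let $\nu$ be the uniform probability measure on $\Theta$ and put
\begin{equation}
Tu=\int_\Theta u(\theta)g_\theta\,d\nu(\theta),\qquad\text{so that}\qquad \|Tu\|_K\leq\|u\|_{L^1(\nu)}\leq\|u\|_{L^2(\nu)}.
\end{equation}
By a \emph{chart} we mean a closed cube $Q\subset\R^m$ and a parameterization $\Phi(y)=(y,F(y))$ of an open subset of $\mathcal M$, in rotated coordinates, defined near the doubled cube $2Q$. In a chart, surface measure is comparable to $dy$ and $|\II|\asymp|D^2F|$. The interiors of finitely many sets $\Phi(Q)$ cover $\overline\Omega$. We regard a function $v\in C_c^\infty(Q^\circ)$ also as a function on $\mathcal M$ which vanishes outside $\Phi(Q)$.

Our first lemma combines the trace theorem with the argument of \cite[Theorem 1]{MSX}.

\begin{lemma}\label{sobolev}
For each chart there is a linear map $R:C_c^\infty(Q^\circ)\to L^2(\nu)$ such that $TRv=v$ on $\Omega$ and $\|Rv\|_{L^2(\nu)}\lesssim\|v\|_{H^r(\R^m)}$.
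\end{lemma}
\begin{proof}
Flatten the graph, apply the usual right inverse of the trace operator, and multiply by a cutoff. This gives $V\in C_c^\infty(\R^d)$, linear in $v$, with $V|_{\mathcal M}=v$ and $\|V\|_{H^{(d+2k+1)/2}}\lesssim\|v\|_{H^r}$. Fourier inversion in polar coordinates gives $V(x)=\int_{S^{d-1}}V_\omega(\omega\cdot x)\,d\omega$, where $\widehat{V_\omega}(t)=c_d|t|^{d-1}\widehat V(t\omega)$. By Plancherel's theorem,
\begin{equation}
\int_{S^{d-1}}\|V_\omega\|^2_{H^{k+1}(\R)}\,d\omega\lesssim\int_{\R^d}(1+|\xi|^2)^{k+1}|\xi|^{d-1}|\widehat V(\xi)|^2\,d\xi\lesssim\|v\|_{H^r}^2.
\end{equation}
Take $\chi\in C_c^\infty(-c,c)$ with $\chi(t)=1$ for $|t|\leq\sup_\Omega|x|$. For $x\in\Omega$, Taylor's formula reads
\[
V_\omega(\omega\cdot x)=\frac1{k!}\int_{-c}^c(\chi V_\omega)^{(k+1)}(-b)\,\sigma_k(\omega\cdot x+b)\,db.
\]
So we may take $Rv(\omega,b)$ to be a constant multiple of $(\chi V_\omega)^{(k+1)}(-b)$.
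\end{proof}

Write $S_\theta(\delta)=\{x\in\Omega:|\omega\cdot x+b|\leq\delta\}$ for the slab around the hyperplane of a neuron. The next lemma holds uniformly in $\theta$, including for hyperplanes tangent to $\mathcal M$.

\begin{lemma}\label{split}
There is a constant $C_0$ such that for all small $\delta>0$ we can write $g_\theta=T\kappa_\theta+h_\theta$, measurably in $\theta$, with
\begin{equation}\label{split-eq}
\|\kappa_\theta\|_{L^2(\nu)}\lesssim\delta^{-m/2},\qquad\|h_\theta\|\lesssim\delta^{k+1/2},\qquad|h_\theta|\lesssim\delta^k\mathbf 1_{S_\theta(C_0\delta)}+\delta^{k+1}.
\end{equation}
Moreover, all of the $g_\theta$ lie within $O(\delta^{k+1/2})$ of a single subspace of dimension $O(\delta^{-m})$.
\end{lemma}
\begin{proof}
In a chart, let $f(y)=\omega\cdot\Phi(y)+b$ and $G=\sigma_k(f)$. We claim that, uniformly in $\theta$, the derivatives of $G$ of order at most $k$ are bounded on $2Q$, and those of order $k+1$ are measures of bounded mass.

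Suppose that $k\geq1$. For large $C$ the function $f_++C|y|^2$ is a maximum of two convex functions and is uniformly Lipschitz. Hence $\nabla f_+$ is bounded and has bounded variation. Each derivative of $G$ of order at most $k$ is a combination of positive integer powers of $f_+$ and components of $\nabla f_+$, with uniformly smooth coefficients. This proves the claim for $k\geq1$. For $k=0$, the set $\{(y,\theta)\in2Q\times\Theta:f(y)>0\}$ is bounded and semianalytic. By Gabrielov's uniform finiteness theorem \cite[Theorem 3.14]{BM}, its intersections with lines parallel to the $y_i$-axes have a bounded number of components. The claim follows in this case too.

Let $\varphi$ be smooth and supported in the unit ball of $\R^m$, with integral one and vanishing moments of orders $1,\dots,k$. Let $G_\delta$ be the convolution of $G$ with $\delta^{-m}\varphi(\cdot/\delta)$. On $Q$, the claim gives
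\begin{equation}
\|G-G_\delta\|_\infty\lesssim\delta^k,\quad\|G-G_\delta\|_1\lesssim\delta^{k+1},\quad\|D^jG_\delta\|_\infty\lesssim\delta^{k-j},\quad\|D^jG_\delta\|_1\lesssim\delta^{k+1-j}
\end{equation}
for $j\geq k+1$, and the lower derivatives of $G_\delta$ are bounded. Since $\|u\|_2^2\leq\|u\|_1\|u\|_\infty$, we obtain $\|G-G_\delta\|_2\lesssim\delta^{k+1/2}$ and, for fixed $\chi\in C_c^\infty(Q^\circ)$,
\begin{equation}\label{Hj}
\|\chi G_\delta\|_{H^j}\lesssim\delta^{k+1/2-j},\qquad j\geq k+1.
\end{equation}
By interpolation, \eqref{Hj} also holds for non-integer $j$. If $|f(y)|>C_0\delta$, where $C_0$ bounds $|\nabla f|$, then $G$ equals $0$ or $f^k$ on the whole $\delta$-ball around $y$. In that case $|G(y)-G_\delta(y)|\lesssim\delta^{k+1}$.

Now let $\chi$ run through a finite partition of unity on $\overline\Omega$ subordinate to the charts, and put $\kappa_\theta=\sum_\chi R(\chi G_\delta)$ and $h_\theta=\sum_\chi\chi(G-G_\delta)$. The bounds on $h_\theta$ have just been shown. The bound on $\kappa_\theta$ follows from Lemma \ref{sobolev} and \eqref{Hj} with $j=r$. For the last assertion, use \eqref{Hj} with $j=k+1$ and approximate each $\chi G_\delta$ by piecewise polynomials of degree $k$ on a grid of mesh $\asymp\delta$.
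\end{proof}

\subsection{Upper bounds on the metric entropy and $n$-widths}
Lemma \ref{split} and standard Gaussian estimates already bound the size of $K$.

\begin{theorem}\label{widths}
For every $\Omega$ we have $d_n(K)\lesssim n^{-\alpha}$ and $\epsilon_n(K)+d^n(K)\lesssim n^{-1/2-\alpha}\sqrt{\log n}$. If $\Omega$ is flat, the factor $\sqrt{\log n}$ can be omitted.
\end{theorem}

We use two classical inequalities for a compact symmetric convex subset $A$ of a Hilbert space, with Gaussian mean width $w(A)$:
\begin{equation}\label{classical}
d^n(A)\lesssim n^{-1/2}w(A),\qquad n^a\epsilon_n(A)\lesssim_a\max_{0\leq j\leq n}(j+1)^ad^j(A)\quad(a>0).
\end{equation}
The first is due to Pajor and Tomczak-Jaegermann \cite{PT}, and passes to infinite dimensions by finite rank projections. The second is due to Carl \cite{Carl81}.

\begin{proof}
The bound on $d_n$ is the last assertion of Lemma \ref{split}. Let $V$ be an $n$-dimensional subspace which achieves it, and let $P$ be the orthogonal projection onto $V^\perp$. The set $\{Pg_\theta\}$ has radius $O(n^{-\alpha})$. Its covering numbers at scale $t$ are polynomial in $1/t$, because $\theta\mapsto g_\theta$ is Lipschitz when $k\geq1$ and half-spaces form a VC class when $k=0$. Dudley's entropy bound \cite{LT} gives $w(PK)\lesssim n^{-\alpha}\sqrt{\log n}$. Since $K\cap V^\perp\subset PK$, we have $d^{2n}(K)\leq d^n(PK)$. The bounds on $d^n$ and $\epsilon_n$ now follow from \eqref{classical}.

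If $\Omega$ is flat, identify it with a domain in $\R^m$. Each $g_\theta$ is then either a bounded polynomial of degree at most $k$, or an element of $\mathbb P_k^m$ multiplied by a number in $(0,1]$. Polynomials have finite variation norm by Lemma \ref{sobolev}. Hence $K\subset CB_1(\mathbb P_k^m)$, and \eqref{SX} gives the entropy bound. For all $\rho>0$ and $q\geq1$, Dudley's bound then yields
\[
w(K\cap\rho B)\lesssim\rho+\sum_{j\geq0}2^{j/2}\min(\rho,\epsilon_{2^j}(K))\lesssim\rho\sqrt q+q^{-\alpha}.
\]
Take $q$ to be a small multiple of $n$, and then $\rho$ a large multiple of $n^{-1/2-\alpha}$. By \eqref{classical} we get $d^n(K\cap\rho B)<\rho$, which implies $d^n(K)\leq\rho$ by convexity.
\end{proof}

\section{Gaussian Densities on Curved Domains}\label{sec-gauss}
We now show that on a curved domain a Gaussian density of outer weights is far from the cheapest representation of the function it defines. From here on, $\zeta=(\zeta_j)$ denotes a standard Gaussian vector.

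\begin{theorem}\label{gauss}
Let $\Omega$ be curved. There is a $\gamma_1>0$ such that the following holds for all large $n$. Let $A:\R^J\to L^2(\nu)$ be linear, with Hilbert--Schmidt norm at most $1$ and operator norm at most $n^{-1/2}$, and let $X=A\zeta$. Then there is a random $Y\in L^2(\nu)$ with
\begin{equation}
\E\|Y\|_{L^1(\nu)}\lesssim(\log n)^{-1/2},\qquad\E\|TX-TY\|\lesssim n^{-\frac12-\alpha-\gamma_1}.
\end{equation}
The constants do not depend on $A$ or $J$.
\end{theorem}

Essentially, $Y$ is obtained by applying a hyperbolic sine to $X$ pointwise. This lowers the $L^1$-norm and preserves the linear term of the Hermite expansion. The second moment computation resembles the one for Gaussian multiplicative chaos \cite{Kahane}. The task is to show that $T$ almost annihilates the higher terms, and for this we need the following lemma. It is the only place where curvature enters.

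\begin{lemma}\label{slabs}
Let $\Omega$ be curved. There is a $\gamma\in(0,1/2)$ such that for all small $\delta$,
\begin{equation}
|S_\theta(\delta)\cap S_{\tilde\theta}(\delta)|\lesssim\delta^{1+\gamma}+D_\delta(\theta,\tilde\theta),\qquad\text{where }D_\delta\geq0\text{ and }\iint D_\delta\,d\nu\,d\nu\lesssim\delta^{m+1+\gamma}.
\end{equation}
\end{lemma}

On a flat domain this fails for every $\gamma>0$, since two random slabs overlap in measure $\asymp\delta$ with probability $\asymp\delta^m$. On a curved domain, two hyperplane sections which overlap substantially must also have nearly the same curvature, and this is an additional constraint.

\begin{proof}
We may assume that $\int_\Omega|\II|^{-\tau}<\infty$ with $\tau\leq1/4$. Put $\varepsilon=\tau/(2m)$. It suffices to work in one chart. Write $\omega=(u,z)\in\R^m\times\R^{d-m}$ and $f(y)=u\cdot y+z\cdot F(y)+b$, and define $\tilde f$ from $\tilde\theta$ in the same way. For $i<j$ consider the vector field
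\[
L_{ij}=(\partial_if)\partial_j-(\partial_jf)\partial_i,
\]
which is tangent to the level sets of $f$.

We begin with a sublevel estimate. If $v$ lies in a fixed bounded subset of $C^\infty(Q)$ and $\lambda,\mu\geq\delta$, then
\begin{equation}\label{sublevel}
\big|\{y\in Q:|f|\leq\delta,\ |v|\leq\lambda,\ |L_{ij}v|>\mu\}\big|\lesssim\delta^{1-\varepsilon/2}\lambda/\mu.
\end{equation}
To prove it, divide $Q$ into $O(\delta^{-\varepsilon/2})$ cubes of side at most $\delta^{\varepsilon/(2m)}$. On each cube, replace $f$ and $v$ by Taylor polynomials of a fixed degree so high that the errors are $O(\delta^2)$ in $C^1$. This changes $\delta,\lambda,\mu$ by at most a factor of two. Now fix all variables except $y_i$ and $y_j$, so that $L_{ij}v$ is the Jacobian of the planar map $(f,v)$. By B\'ezout's theorem, each point has a bounded number of preimages at which the Jacobian is non-zero. The area formula bounds the contribution of the cube by $O(\delta\lambda/\mu)$, which proves \eqref{sublevel}.

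Let $D_\delta(\theta,\tilde\theta)$ be the measure of the set of $y\in Q\cap\Phi^{-1}(\Omega)$ at which
\begin{equation}\label{contact}
|f|\leq\delta,\qquad|\tilde f|\leq\delta,\qquad|L_{ij}\tilde f|\leq\delta^{1-\varepsilon},\qquad|L_{ij}^2\tilde f|\leq\delta^{1/2}\qquad\text{for all }i<j.
\end{equation}
The rest of the intersection of the two slabs is covered by the sets in \eqref{sublevel} with $(v,\lambda,\mu)=(\tilde f,\delta,\delta^{1-\varepsilon})$ and $(v,\lambda,\mu)=(L_{ij}\tilde f,\delta^{1-\varepsilon},\delta^{1/2})$. Its measure is therefore $O(\delta^{1+\varepsilon/2}+\delta^{3/2-3\varepsilon/2})=O(\delta^{1+\varepsilon/2})$.

To integrate $D_\delta$, we fix $y$ and estimate the $\nu\otimes\nu$-measure of the pairs satisfying \eqref{contact}. These conditions persist when $\theta$ or $\tilde\theta$ is multiplied by a number in $[1/2,1]$. We may therefore replace $\nu$ by Lebesgue measure on a fixed ball in $\R^{d+1}$. There we use the linear coordinates $(f(y),\xi,z)$, where $\xi=\nabla f(y)$, and likewise $(\tilde f(y),\tilde\xi,\tilde z)$. This change of variables preserves volume.

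The first two conditions in \eqref{contact} contribute a factor $O(\delta^2)$. The third says that $|\xi\wedge\tilde\xi|\lesssim\delta^{1-\varepsilon}$. It confines $\tilde\xi$ to a tube around the line $\R\xi$, of volume $O((\delta^{1-\varepsilon}/|\xi|)^{m-1})$. For the fourth, note that
\[
L_{ij}^2\tilde f(y)=\tilde z\cdot\big(\xi_i^2\,\partial_{jj}F-2\xi_i\xi_j\,\partial_{ij}F+\xi_j^2\,\partial_{ii}F\big)(y)+(\text{a function of }\theta\text{ and }\tilde\xi).
\]
Since $m\geq2$, we can choose $i<j$ and a component $q(\xi)$ of the vector in parentheses such that the quadratic form $q$ has a coefficient of size $\gtrsim|\II(\Phi(y))|$. Given $\theta$ and $\tilde\xi$, the admissible $\tilde z$ have measure
\[
\lesssim\min(1,\delta^{1/2}/|q(\xi)|)\leq\delta^{\tau/2}|q(\xi)|^{-\tau}.
\]
The binary form $q$ is a product of two complex linear forms, so the Cauchy--Schwarz inequality and $2\tau<1$ give $\int_{S^{m-1}}|q|^{-\tau}\lesssim|\II(\Phi(y))|^{-\tau}$. In polar coordinates, $\int_{|\xi|\leq C}|\xi|^{1-m}|q(\xi)|^{-\tau}d\xi$ satisfies the same bound. Integrating over $y$, we conclude that
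\[
\iint D_\delta\,d\nu\,d\nu\lesssim\delta^{2+(m-1)(1-\varepsilon)+\tau/2}\int_\Omega|\II|^{-\tau}\lesssim\delta^{m+1+\varepsilon}.
\]
The lemma follows with $\gamma=\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Let $a>0$ be a small constant, and define $\beta$ and $\delta$ by
\begin{equation}
e^{\beta^2}=n^{a/2},\qquad\delta^{-m}=n^{1-a}.
\end{equation}
Let $\Gamma_X(\theta,\tilde\theta)=\E X(\theta)X(\tilde\theta)$ and $s(\theta)^2=\Gamma_X(\theta,\theta)$. The integral operator with kernel $\Gamma_X$ is $AA^*$, so
\begin{equation}\label{covX}
\int s^2\,d\nu\leq1,\qquad\|\Gamma_X\|_{\rm op}\leq n^{-1},\qquad\iint\Gamma_X^2\,d\nu\,d\nu\leq n^{-1}.
\end{equation}
Put $\psi(t)=\beta^{-1}e^{-\beta^2/2}\sinh(\beta t)$ and $\Theta_0=\{\beta^{-1}\leq s\leq\beta\}$. Define $Y_0=s\,\psi(X/s)$ on $\Theta_0$ and $Y_0=X$ elsewhere. Since $\E\cosh(\beta\zeta_1)=e^{\beta^2/2}$, we have $\E|\psi(\zeta_1)|\leq\beta^{-1}$. Hence
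\begin{equation}\label{Y0}
\E\|Y_0\|_{L^1(\nu)}\leq\beta^{-1}\int_{\Theta_0}s\,d\nu+\int_{s<1/\beta}s\,d\nu+\int_{s>\beta}s\,d\nu\leq3\beta^{-1}.
\end{equation}

Next we compute the covariance $\Gamma_W$ of the difference $W=X-Y_0$. For standard normal variables $Z,\tilde Z$ with correlation $\varrho$, the Gaussian moment generating function gives $\E Z\psi(\tilde Z)=\varrho$ and $\E\psi(Z)\psi(\tilde Z)=\beta^{-2}\sinh(\beta^2\varrho)$. Thus $\Gamma_W$ vanishes outside $\Theta_0\times\Theta_0$, and on that set
\begin{equation}\label{series}
\Gamma_W=s(\theta)s(\tilde\theta)\Big(\frac{\sinh(\beta^2\varrho)}{\beta^2}-\varrho\Big)=\Gamma_X\sum_{j\geq1}\frac{\beta^{4j}\varrho^{2j}}{(2j+1)!},\qquad\varrho=\frac{\Gamma_X(\theta,\tilde\theta)}{s(\theta)s(\tilde\theta)}.
\end{equation}
The coefficients of this series sum to at most $e^{\beta^2}$. We claim that
\begin{equation}\label{covW}
\|\Gamma_W\|_{\rm op}\leq e^{\beta^2}n^{-1},\qquad|\Gamma_W|\leq\beta^2e^{\beta^2},\qquad\iint|\Gamma_W|\,d\nu\,d\nu\leq\beta^2e^{\beta^2}n^{-1}.
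\end{equation}
For the first bound, note that $\varrho^{2j}$ is a positive semidefinite kernel of finite rank with unit diagonal. So $\varrho^{2j}=\sum_ip_i(\theta)p_i(\tilde\theta)$ with $\sum_ip_i^2=1$, and for $u$ supported in $\Theta_0$,
\[
0\leq\langle(\Gamma_X\varrho^{2j})u,u\rangle=\sum_i\langle\Gamma_X(p_iu),p_iu\rangle\leq n^{-1}\|u\|_{L^2(\nu)}^2.
\]
The second bound holds because $|\Gamma_X|\leq\beta^2$ on $\Theta_0\times\Theta_0$. The third follows from \eqref{covX}, since $|\Gamma_X|\varrho^{2j}\leq|\Gamma_X\varrho|\leq\beta^2\Gamma_X^2$ on that set.

Now apply Lemma \ref{split} at the scale $\delta$, and define
\[
Y_1=\int W(\theta)\kappa_\theta\,d\nu(\theta),\qquad Y=Y_0+Y_1,\qquad\text{so that}\qquad TX-TY=\int W(\theta)h_\theta\,d\nu(\theta).
\]
By \eqref{covW} and \eqref{split-eq},
\[
\E\|Y_1\|_{L^2(\nu)}^2\leq\|\Gamma_W\|_{\rm op}\int\|\kappa_\theta\|_{L^2(\nu)}^2\,d\nu(\theta)\lesssim e^{\beta^2}n^{-1}\delta^{-m}=n^{-a/2}.
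\]
Together with \eqref{Y0}, this proves the first assertion of the theorem.

For the second, split each $h_\theta$ into its parts inside and outside $S_\theta(C_0\delta)$. Then \eqref{split-eq} and Lemma \ref{slabs} give
\[
|\langle h_\theta,h_{\tilde\theta}\rangle|\lesssim\delta^{2k}|S_\theta(C_0\delta)\cap S_{\tilde\theta}(C_0\delta)|+\delta^{2k+3/2}\lesssim\delta^{2k}\big(\delta^{1+\gamma}+D_{C_0\delta}(\theta,\tilde\theta)\big).
\]
Using the last two bounds in \eqref{covW} and $n^{-1}\leq\delta^m$, we find
\[
\E\|TX-TY\|^2=\iint\Gamma_W\langle h_\theta,h_{\tilde\theta}\rangle\,d\nu\,d\nu\lesssim\beta^2e^{\beta^2}\delta^{2k+1+m+\gamma}=\beta^2\,n^{\frac a2-(1-a)(1+2\alpha+\frac\gamma m)}.
\]
If $a$ is small enough, this is $O(n^{-1-2\alpha-\gamma/(2m)})$. The theorem follows with $\gamma_1=\gamma/(4m)$.
\end{proof}

\section{Upper Bounds on Approximation Rates}\label{sec-rate}
We now apply Theorem \ref{gauss} to the error made by random sampling.

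\begin{theorem}\label{rate}
Let $M>1$. For every $\Omega$ we have $E_{n,M}\lesssim n^{-1/2-\alpha}$. If $\Omega$ is curved, then
\begin{equation}
E_{n,M}\lesssim n^{-\frac12-\alpha}(\log n)^{-\alpha}.
\end{equation}
\end{theorem}

To treat both cases together, let $\lambda_n=\log(2n)$ if $\Omega$ is curved and $\lambda_n=1$ otherwise, and put $e_n=n^{-1/2}(n\lambda_n)^{-\alpha}$. The following lemma says that one round of sampling achieves the error $e_n$, up to a remainder with small variation norm.

\begin{lemma}\label{step}
For every $\eta\in(0,1)$ there is a $C_\eta$ such that $K\subset\Sigma_{n,1}+\eta K+C_\eta e_nB$ for all $n\geq1$.
\end{lemma}
\begin{proof}
In this proof the implied constants are independent of $\eta$. It suffices to prove the inclusion with $O(\eta)$ in place of $\eta$, and for $n\geq n_0(\eta)$. Set $t=\eta^{-1-2\alpha}e_n$ and define a norm on $L^2(\Omega)$ by
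\begin{equation}
\|u\|_*=\inf\{\|u_1\|_K+t^{-1}\|u_2\|:u=u_1+u_2\}.
\end{equation}
Given $f\in K$, we must find $f_n\in\Sigma_{n,1}$ with $\|f-f_n\|_*\lesssim\eta$.

By density, we may assume that $f$ is a finite convex combination of elements $\pm g_\theta$. Let $f_n$ be the average of $n$ independent samples from this combination. By symmetrization and the comparison of Rademacher with Gaussian averages \cite{LT},
\begin{equation}\label{symm}
\E\|f-f_n\|_*\leq\sqrt{2\pi}\sup_{\theta_1,\dots,\theta_n}\E\Big\|\frac1n\sum_{i=1}^n\zeta_ig_{\theta_i}\Big\|_*.
\end{equation}
Fix $\theta_1,\dots,\theta_n$ and apply Lemma \ref{split} with $\delta^{-m}=\eta^2n\lambda_n$. The map $A:\R^n\to L^2(\nu)$ given by $Av=n^{-1}\sum_iv_i\kappa_{\theta_i}$ has Hilbert--Schmidt norm at most $H:=C\eta\sqrt{\lambda_n}$. Let $P$ be the orthogonal projection onto its $q=\lfloor\eta^2n\rfloor$ leading right singular vectors. Then $\|A(I-P)\|_{\rm op}\leq Hq^{-1/2}$. We decompose
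\begin{equation}\label{three}
\frac1n\sum_i\zeta_ig_{\theta_i}=\frac1n\sum_i(P\zeta)_i\,g_{\theta_i}+TA(I-P)\zeta+\frac1n\sum_i((I-P)\zeta)_i\,h_{\theta_i}.
\end{equation}

The first term has variation norm at most $n^{-1/2}|P\zeta|$, whose expectation is at most $\sqrt{q/n}\leq\eta$. The expected squared $L^2$-norm of the third term is at most
\[
n^{-2}\sum_i\|h_{\theta_i}\|^2\lesssim n^{-1}\delta^{2k+1}=(\eta t)^2.
\]
If $\Omega$ is not curved, the second term has expected variation norm at most $H=C\eta$. If $\Omega$ is curved, we apply Theorem \ref{gauss} to $H^{-1}A(I-P)$, with $q$ in place of $n$. For $n\geq n_0(\eta)$ this gives
\[
\E\|TA(I-P)\zeta\|_*\lesssim H(\log q)^{-1/2}+t^{-1}Hq^{-\frac12-\alpha-\gamma_1}\lesssim\eta.
\]
So each term in \eqref{three} contributes $O(\eta)$ to \eqref{symm}, and some realization of $f_n$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
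We have $e_n\leq De_{2n}$ with $D=2^{1/2+2\alpha}$, so it suffices to consider $n=2^J$. Fix $\eta\leq1/(2D)$ with $(1-\eta)^{-1}\leq M$. Starting from $f^{(0)}=f\in K$, use Lemma \ref{step} to write, for $j=1,\dots,J$,
\[
f^{(j-1)}=s_j+\eta f^{(j)}+u_j,\qquad s_j\in\Sigma_{2^{J-j},1},\quad f^{(j)}\in K,\quad\|u_j\|\leq C_\eta D^je_n.
\]
The network $s=\sum_{j=1}^J\eta^{j-1}s_j$ has fewer than $n$ neurons and $\ell^1$-norm at most $M$. Since $\eta^J\leq D^{-J}\leq e_n/e_1$, its error satisfies
\[
\|f-s\|\leq C_\eta e_n\sum_{j=1}^J\eta^{j-1}D^j+\eta^J\|f^{(J)}\|\lesssim e_n.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec-lower}
We now show that the preceding upper bounds are sharp, including their logarithms.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] For every $\Omega$ we have $d_n(K)\gtrsim n^{-\alpha}$.
\item[(b)] Both $\epsilon_n(K)$ and $d^n(K)$ are $\gtrsim n^{-1/2-\alpha}$ if $\Omega$ is flat, and $\gtrsim n^{-1/2-\alpha}\sqrt{\log n}$ otherwise.
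\item[(c)] If $\Omega$ is not flat, then $E_{n,\infty}\gtrsim n^{-1/2-\alpha}(\log n)^{-\alpha}$.
\item[(d)] If $\Omega$ contains a flat subdomain and $M<\infty$, then $E_{n,M}\gtrsim n^{-1/2-\alpha}$.
\end{enumerate}
\end{theorem}

Restriction to a subdomain does not increase distances, and it maps $K$ onto the corresponding set for the subdomain. So we may shrink $\Omega$ whenever we bound an approximation error from below.

Parts (b)--(d) rest on counting sign patterns, as in Maiorov and Ratsaby \cite{MR}. The new ingredient is that Theorem \ref{gauss} lets us use test functions which are larger by a factor $\sqrt{\log n}$. For a family $\mathcal F$ of square integrable Borel functions on $\Omega$, let $\Pi_{\mathcal F}(N)$ be the maximum over $x_1,\dots,x_N\in\Omega$ of the number of patterns $(\mathbf 1_{f(x_j)>0})_{j\leq N}$ with $f\in\mathcal F$. By Sauer's lemma, a linear space of dimension at most $q\leq N$ has at most $(eN/q)^q$ patterns.

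\begin{lemma}\label{count}
Let $N$ be a sufficiently large $m$-th power, and suppose that $\Pi_{\mathcal F}(N)\leq e^{N/16}$. Then $\sup_{f\in K}\dist(f,\mathcal F)\gtrsim N^{-1/2-\alpha}$. If $\Omega$ is not flat, then $\sup_{f\in K}\dist(f,\mathcal F)\gtrsim N^{-1/2-\alpha}\sqrt{\log N}$. The constants do not depend on $\mathcal F$.
\end{lemma}
\begin{proof}
Passing to a dense subfamily, we may assume that $\mathcal F$ is countable. Shrink $\Omega$ to $\Phi(Q^\circ)$ for a chart, chosen in the non-flat case so that $\II$ has no zero on $\Phi(Q)$. Divide $Q$ into $N$ equal cubes. On the $j$-th cube place a rescaled copy $v_j$ of a fixed smooth bump, which is supported in the interior and equals one on the concentric cube of half the side. Disjointness of the supports and interpolation give
\[
\Big\|\sum_ja_jv_j\Big\|_{H^r}\lesssim N^{\frac rm-\frac12}|a|=N^\alpha|a|,\qquad a\in\R^N.
\]
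Let $\rho=c_1N^{-1/2-\alpha}$ with $c_1$ small. By Lemma \ref{sobolev}, the map $Aa=\rho R(\sum_ja_jv_j)$ has operator norm at most $N^{-1/2}$, and hence Hilbert--Schmidt norm at most one. Consider the random function $Z=TA\zeta=\rho\sum_j\zeta_jv_j$. With probability at least $1/2$,
\begin{equation}\label{near}
\dist(Z,\mu K)=o(\rho),
\end{equation}
where $\mu=C$ in the flat case and $\mu=C(\log N)^{-1/2}$ otherwise. This follows from Markov's inequality, together with $\E\|Z\|_K\leq1$ in the first case and Theorem \ref{gauss} in the second.

We next show that $Z$ is far from $\mu\mathcal F$. For $u\in[1/4,3/4]^m$, let $x_j(u)$ be the point with relative position $u$ in the $j$-th cube, so that $Z(x_j(u))=\rho\zeta_j$. Call $u$ bad if the pattern of some $f\in\mathcal F$ on these points differs from $(\mathbf 1_{\zeta_j>0})_j$ in fewer than $N/4$ places. By Hoeffding's inequality, a fixed $u$ is bad with probability at most $e^{N/16}e^{-N/8}$. So with probability tending to one, the bad $u$ fill at most half of their cube. Also with probability tending to one, at most $N/8$ of the $|\zeta_j|$ are below $1/10$.

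On these two events, for every $f\in\mu\mathcal F$ and every $u$ which is not bad, at least $N/8$ of the points $x_j(u)$ satisfy $|Z-f|\geq\rho/10$. Integration over $u$ gives $\|Z-f\|\gtrsim\rho$. For large $N$ some realization of $Z$ satisfies both this and \eqref{near}. Dividing by $\mu$, we obtain an element of $K$ at distance $\gtrsim\rho/\mu$ from $\mathcal F$.
\end{proof}

For part (d) we also need a standard chaining estimate.

\begin{lemma}\label{chain}
Suppose that $\mathbb D\subset\rho B$ can be covered by $C_1nt^{-l}$ balls of radius $t\rho$ for every $t\in(0,1]$. Then $\epsilon_n(B_1(\mathbb D))\lesssim_{C_1,l}\rho n^{-1/2}$.
\end{lemma}
\begin{proof}
Carl \cite{Carl85} (see \cite[Lemma 7]{SX}) proved that the symmetric hull of $L$ vectors of norm at most one has $q$-th entropy number $O(\sqrt{\log(2+L/q)/q})$. Take $2^{-j}\rho$-nets of $\mathbb D$ for $1\leq j\leq J=\lfloor\log_2n\rfloor$. Join each point to a nearest point of the preceding net, starting from $\{0\}$. This gives $\mathbb D\subset\sum_{j\leq J}\mathbb D_j+2^{-J}\rho B$, where $\mathbb D_j$ has $O(n2^{jl})$ elements of norm at most $2^{1-j}\rho$. Spending $\lfloor2^{-j}n\rfloor$ bits on $B_1(\mathbb D_j)$, we obtain
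\[
\epsilon_n(B_1(\mathbb D))\lesssim\rho n^{-1/2}\sum_{j\geq1}2^{-j/2}\sqrt j+\rho n^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) In a chart contained in $\Omega$, the neurons with $\omega=(u,0)$ form the dictionary $\mathbb P_k^m$ in the variable $y$. So the claim follows from \eqref{SX} in dimension $m$.

(b) A family of $2^n$ functions has at most $2^n$ patterns, so Lemma \ref{count} with $N\asymp n$ gives the entropy bound. Denote this bound by $\phi(n)$. By Carl's inequality \eqref{classical} with $a=1+\alpha$ and by Theorem \ref{widths}, for every integer $\Lambda\geq1$,
\[
(\Lambda n)^a\phi(\Lambda n)\lesssim n^a\phi(n)+(\Lambda n)^ad^n(K).
\]
The left side is at least $\sqrt\Lambda\,n^a\phi(n)$. Fixing a large $\Lambda$ gives $d^n(K)\gtrsim\phi(n)$.

(c) Given $N$ points, there are at most $(N+1)^{d+1}$ possibilities for the subset on which a neuron is active. Once these subsets are fixed for all $n$ neurons, the vector of values of the network lies in a linear space of dimension at most $n\binom{d+k}{k}$. Hence $\Sigma_{n,\infty}$ has at most $(N+1)^{Cn}$ patterns, and Lemma \ref{count} applies with $N\asymp n\log n$. It gives
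\[
E_{n,\infty}\gtrsim(n\log n)^{-\frac12-\alpha}\sqrt{\log n}=n^{-\frac12-\alpha}(\log n)^{-\alpha}.
\]

(d) We may assume that $\Omega$ is a cube in $\R^m$. As in the proof of Theorem \ref{widths}, an element of $\Sigma_{n,M}$ is then a polynomial of degree at most $k$ plus a combination of $n$ elements of $\mathbb P_k^m$ with $\ell^1$-norm at most $M$. We use the following consequence of \cite[Lemmas 1, 2 and 5]{SX}. The dictionary $\mathbb P_k^m$ is parameterized by finitely many $m$-dimensional cubes, in such a way that the neurons from any dyadic subcube of generation $i$ lie within $O(2^{-i(k+1/2)})$ of a subspace of bounded dimension.

Let $\Lambda\geq2$, and choose the first generation which has $L\geq\Lambda n$ subcubes. Then $L\asymp\Lambda n$; here and below the constants are independent of $\Lambda$. Select any $n$ of these subcubes. Let $V$ be the sum of their subspaces and the polynomials of degree at most $k$, so that $\dim V\lesssim n$. Let $\mathbb D$ be the projection onto $V^\perp$ of the neurons from the selected subcubes. Then $\mathbb D\subset\rho B$ with $\rho\asymp L^{-\alpha}$. Descending $j$ more generations shows that $\mathbb D$ lies within $O(2^{-j(k+1/2)}\rho)$ of a union of $n2^{mj}$ subspaces of bounded dimension. Thus $\mathbb D$ satisfies the hypothesis of Lemma \ref{chain}, and $\epsilon_n(B_1(\mathbb D))\lesssim n^{-1/2}L^{-\alpha}$.

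Let $\mathcal F$ be the union of the spaces $V+\R z$, over all selections of subcubes and all $2^n$ centers $z$ of the corresponding cover. Then $\Sigma_{n,M}$ lies within $O(Mn^{-1/2}L^{-\alpha})$ of $\mathcal F$, and for $N\geq Cn$,
\[
\Pi_{\mathcal F}(N)\leq2^n\binom Ln\Big(\frac{eN}{Cn}\Big)^{Cn}\leq(C\Lambda)^n\Big(\frac{eN}{Cn}\Big)^{Cn}.
\]
So Lemma \ref{count} applies with $N\asymp n\log\Lambda$, and the triangle inequality gives
\[
E_{n,M}\geq n^{-\frac12-\alpha}\big(c_2(\log\Lambda)^{-\frac12-\alpha}-CM\Lambda^{-\alpha}\big)
\]
for some $c_2>0$. The bracket is positive when $\Lambda$ is large enough in terms of $M$.
\end{proof}

\subsection{Applications to Sobolev classes and to balls}
We record two consequences of \eqref{main}. The first is that shallow networks on a curved manifold beat the rate $n^{-s/m}$, which is the best possible for linear approximation of the Sobolev class $H^s$.

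\begin{corollary}
Let $\Omega=\mathcal M$ be closed and curved, and let $0<s\leq r$. Then
\begin{equation}
\sup_{\|f\|_{H^s(\mathcal M)}\leq1}\dist(f,\Sigma_{n,\infty})\lesssim n^{-\frac sm}(\log n)^{-\frac sm\cdot\frac{2k+1}{m+2k+1}}.
\end{equation}
\end{corollary}
\begin{proof}
Truncating the Laplace eigenfunction expansion of $f$ at frequency $1/t$ gives a smooth $f_t$ with $\|f-f_t\|\lesssim t^s$ and $\|f_t\|_{H^r}\lesssim t^{s-r}$. By Lemma \ref{sobolev} and a partition of unity, $\|f_t\|_K\lesssim t^{s-r}$. The error is therefore $O(t^s+t^{s-r}E_{n,\infty})$. Take $t^r=E_{n,\infty}$.
\end{proof}

The second shows that the same phenomenon occurs on a flat domain if the neurons themselves are curved.

\begin{corollary}
Let $m\geq2$, and let $\mathbb D\subset L^2([0,1]^m)$ consist of the indicator functions of all Euclidean balls. Then $\epsilon_n(B_1(\mathbb D))\asymp n^{-\frac12-\frac1{2m}}\sqrt{\log n}$. The worst-case error of approximating $B_1(\mathbb D)$ by linear combinations of $n$ elements of $\mathbb D$ has order $n^{-\frac12}(n\log n)^{-\frac1{2m}}$.
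\end{corollary}
\begin{proof}
Lift the open cube to the paraboloid by $y\mapsto(y,|y|^2)$, which gives a curved analytic domain, and take $k=0$. The neurons become constants and indicators of balls, complements of balls, and half-spaces. The constant $1$ belongs to $\mathbb D$, and half-spaces are limits of balls. Hence $B_1(\mathbb D)\subset K\subset2B_1(\mathbb D)$. Moreover, $\Sigma_{n,\infty}$ contains the $n$-term combinations from $\mathbb D$, and it lies in the closure of the $(n+1)$-term combinations. Now apply Theorems \ref{widths}, \ref{rate} and \ref{lower}.
\end{proof}

\section{Conclusion}
We have found the exact order of the approximation error, metric entropy, and Kolmogorov and Gelfand widths of the ReLU$^k$ variation ball on curved submanifolds. The intrinsic dimension fixes the powers of $n$. The surplus parameters of a neuron contribute logarithms, and one surplus parameter is worth as much as any larger number, since none of the orders depends on the codimension.

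Several questions are left open. Our lower bound on flat domains assumes $M<\infty$. The upper bound in \eqref{main} is proved in $L^2$, and we do not know whether any gain survives in the uniform norm. We also do not claim that the power of the logarithm for Sobolev classes is optimal. Finally, we have not tracked the dependence of the constants on the curvature, so the width at which a slightly bent domain begins to differ from a flat one remains to be determined.

\end{document}
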